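# Randomly Delayed Barzilai–Borwein Steps, with a Vanishing Perturbation, Generically Match the Asymptotic Rate of GMRES

Claude

*Autonomous unpublished manuscript*

## Abstract

Raydan explained the speed of the Barzilai and Borwein method by viewing it as a shifted power method whose shifts chase the eigenvalues. We prove that this explanation becomes exact when each steplength is drawn at random from all the Barzilai and Borwein steplengths computed so far. The resulting asymptotic rate is the best that any Krylov method can have.

The result holds for every bounded invertible operator on a Hilbert space, with no assumption of symmetry, definiteness or normality, provided that we insert a vanishing fraction of short complex steps and discard very long steplengths. If the spectrum has positive capacity, then from almost every starting point (in the sense of prevalence) the R-factor almost surely equals that of unrestarted GMRES. The inverse steplengths are then distributed according to the equilibrium measure of the spectrum. If the capacity is zero, as it is for every matrix, the convergence is almost surely R-superlinear from every starting point.

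For symmetric positive definite operators neither modification is needed, as long as the first two stored steplengths differ. All results are asymptotic and assume exact arithmetic.

## 1 Introduction

In this paper we study iterations of the form

$$x_{k+1}=x_k-\frac{1}{\alpha_k}g_k,\qquad g_k=Ax_k-b, \tag{1.1}$$

for the linear equation $Ax=b$. When $A$ is symmetric positive definite (SPD), (1.1) is the gradient method for a strictly convex quadratic function. Barzilai and Borwein [3] take for $\alpha_k$ the Rayleigh quotient of $A$ at $g_{k-1}$.

In his thesis [19], Raydan proved that this method converges in every finite dimension, and he proposed a reason for its speed. The gradients are iterates of a shifted power method, so each Rayleigh quotient should approximate the eigenvalue that dominates the error, and the corresponding step should remove it. His experiments suggested that the method profits from clustered eigenvalues and can compete with the Conjugate Gradient (CG) method. This raises a question: can Rayleigh quotients alone find the best distribution of steplengths for a given spectrum?

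For the original method the known results are far from this. It converges R-linearly [6], but its worst R-factor is $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number [23]. This is the factor of steepest descent [1]. In every dimension $n\ge4$ it fails to be superlinear on an open set of problems [12]. Friedlander, Martínez, Molina and Raydan [7] allowed any bounded delay, or *retard*, including a random one, and proved convergence. Dai and Fletcher [5] observed that reusing steplengths for longer gives superlinear behavior in higher dimensions. Gu [8, 9] has proved doubly exponential convergence in finite dimensions for methods with sufficiently long cycles. All these results concern SPD problems.

The factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ can be reached by prescribing the arcsine distribution for the scalars $\alpha_k$ on a known or estimated spectral interval [2, 11, 16, 24]. For other spectra one can use Leja points of a set that contains the eigenvalues [20], or a polynomial produced by GMRES [14]. In these methods the right distribution comes from outside the iteration (1.1).

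In the present work we show that the iteration can find this distribution by itself. We draw $\alpha_k$ uniformly from all earlier Rayleigh quotients. For SPD operators and almost every starting point, this gives exactly the R-factor of CG on the actual spectrum, whatever its gaps and clusters. With two small modifications, the same rule gives exactly the R-factor of unrestarted GMRES [21] for an arbitrary bounded invertible operator, again for almost every starting point. The method uses a fixed number of vectors and one product with $A$ per step. It needs neither the adjoint nor any bound on the spectrum.

The paper is organized as follows.

In Section 2, we present the two algorithms.

In Section 3, we describe the optimal R-factor and show that, for almost every starting point, no Krylov method can improve on it.

In Sections 4 and 5, we prove that most of the vectors $g_k$ are approximate eigenvectors, first in the general case and then in the SPD case.

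In Section 6, we establish the main result, Theorem 6.1.

In Section 7, we apply it to clustered spectra and to elliptic problems, and in Section 8 we discuss its limits.

## 2 The Barzilai and Borwein Method with Random Retards

Let $A$ be a bounded operator with a bounded inverse on a complex Hilbert space, whose inner product is linear in the first argument. Real problems are included by complexification. We call $A$ SPD if it is also self-adjoint and positive. We write $\sigma$ for the spectrum of $A$, and we assume $g_0\ne0$.

**Algorithm 2.1 (Random Retards, SPD Case)**

Given $x_0$ and $\theta_0>0$

For $k=0,1,\dots$ do

1. Draw $\nu_k$ uniformly from $\{0,\dots,k\}$ and set $\alpha_k=\theta_{\nu_k}$
2. Set $s_k=-g_k/\alpha_k$ and $x_{k+1}=x_k+s_k$
3. Set $\theta_{k+1}=\langle g_{k+1}-g_k,s_k\rangle/\langle s_k,s_k\rangle$

End do

The choice $\nu_k=k$ would give the Barzilai and Borwein method. Algorithm 2.1 is the method of [7] with random retards and no bound on their size.

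For general operators we use the set of indices

$$D=\{\lfloor j^{9/8}\rfloor : j\ge1\},$$

which has $O(K^{8/9})$ elements below $K$.

**Algorithm 2.2 (Random Retards, General Case)**

Given $x_0$ and a complex number $\theta_0\neq0$

For $k=0,1,\dots$ do

1. Draw $\nu_k$ uniformly from $\{0,\dots,k\}$ and set $\alpha_k=\theta_{\nu_k}$
2. If $k\in D$, draw $\zeta_k$ uniformly from the unit circle and reset $\alpha_k=|\theta_0|\,k^{1/12}/\zeta_k$
3. Compute $s_k$, $x_{k+1}$ and $\theta_{k+1}$ as in Algorithm 2.1
4. If $|\theta_{k+1}|<|\theta_0|/(k+1)$, reset $\theta_{k+1}=\theta_0$

End do

The steps inserted in line 2 tend to zero in both frequency and steplength. Line 4 is needed because a Rayleigh quotient can now vanish.

For $g\ne0$ define

$$a(g)=\frac{\langle Ag,g\rangle}{\|g\|^2},\qquad v(g)=\frac{\|(A-a(g))g\|^2}{\|g\|^2},$$

and put $a_k=a(g_k)$ and $v_k=v(g_k)$. Thus $v_k$ measures how far $g_k$ is from being an eigenvector. For every complex $\alpha$,

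$$\frac{\|(A-\alpha)g\|^2}{\|g\|^2}=|a(g)-\alpha|^2+v(g). \tag{2.1}$$

Since $s_k$ is a multiple of $g_k$, we have $\theta_{k+1}=a_k$ unless line 4 applies. To cover finite termination we set $a(0)=\theta_0$ and $v(0)=0$. Once $g_k=0$, the algorithms continue formally with $\theta_{k+1}=\theta_0$.

The relationship to the shifted power method [19, Lemma 3.1] takes the form

$$g_k=\prod_{j=t}^{k-1}\Big(I-\frac{A}{\alpha_j}\Big)g_t\qquad(t\le k). \tag{2.2}$$

The factors commute, so $g_k$ does not depend on the order in which given steps are taken.

All random draws are independent. We let $\mathcal F_k$ be the $\sigma$-field generated by the draws made before iteration $k$. Then $g_k$ and $\theta_0,\dots,\theta_{k+1}$ are $\mathcal F_k$-measurable. The letter $C$ denotes nonrandom constants that may depend on $A$, $g_0$ and $\theta_0$.

## 3 Relationship to Potential Theory

The residual of a Krylov method after $k$ steps is $p(A)g_0$, where $\deg p\le k$ and $p(0)=1$. Unrestarted GMRES attains

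$$R_k=\min\{\|p(A)g_0\| : \deg p\le k,\ p(0)=1\}.$$

In the SPD case, the norm of the CG residual lies between $R_k$ and $\sqrt\kappa\,R_k$.

We recall some classical facts; see [17, Chapters 3 and 5]. For a compactly supported probability measure $\beta$ let

$$J(\beta)=\iint\log|z-w|\,d\beta(z)\,d\beta(w).$$

The capacity of $\sigma$ is defined by $\log\operatorname{cap}\sigma=\sup J(\beta)$, taken over the probability measures on $\sigma$. Countable compact sets have capacity zero. If $\operatorname{cap}\sigma>0$, the supremum is attained by a unique measure $\omega$, the *equilibrium measure*. We then define

$$\rho=\operatorname{cap}\sigma\cdot\exp\Big(-\int\log|z|\,d\omega(z)\Big). \tag{3.1}$$

We have $\rho\le1$, with strict inequality exactly when $0$ lies in the unbounded component of $\mathbb C\setminus\sigma$. Moreover,

$$\max_\sigma|p|\ge(\operatorname{cap}\sigma)^k\quad\text{if $p$ is monic of degree $k$}, \tag{3.2}$$

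$$\max_\sigma|p|\ge\rho^k\quad\text{if $\deg p\le k$ and $p(0)=1$}. \tag{3.3}$$

The number $\rho$ is the optimal reduction factor of $A$; see [15]. For a positive interval, $\omega$ is the arcsine distribution and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

A special starting vector may see only part of the spectrum. The following definition excludes this.

**Definition 3.1** Let $\operatorname{cap}\sigma>0$. A vector $g$ is *regular* if, for every $\varepsilon>0$ and all sufficiently large $k$,

$$\|p(A)g\|\ge e^{-\varepsilon k}\max_\sigma|p|\qquad\text{whenever }\deg p\le k .$$

For example, suppose that $A$ is self-adjoint, that $\sigma$ is a finite union of intervals, and that the spectral measure of $g$ has a density bounded away from zero on $\sigma$. Expansion in Legendre polynomials on each interval gives $\max_\sigma|p|\le C(k+1)\|p(A)g\|$, so $g$ is regular. See [22] for weaker conditions.

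In infinite dimensions, "almost every" is understood as in [10]. A Borel set is *prevalent* if there is a random vector $\xi$, with compactly supported law, such that for every $g$ the vector $g+\xi$ belongs to the set almost surely. Prevalent sets are dense. Vectors satisfying lower bounds like that of Definition 3.1 were constructed by Müller [13]. We need the following version.

**Lemma 3.1** *If $\operatorname{cap}\sigma>0$, the regular vectors form a prevalent set.*

**Proof:** The set is Borel, since for fixed $\varepsilon$ and $k$ the condition in Definition 3.1 is closed.

The boundary $\partial\sigma$ is infinite. For $k\ge1$ choose $z_{k0},\dots,z_{kk}\in\partial\sigma$ that maximize the product of their mutual distances. The corresponding Lagrange polynomials are bounded by $1$ on $\partial\sigma$, and hence on $\sigma$. Therefore

$$\max_\sigma|p|\le(k+1)\max_i|p(z_{ki})|\qquad(\deg p\le k).$$

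Each $\bar z_{ki}$ is a boundary point of the spectrum of $A^*$, so it is an approximate eigenvalue of $A^*$. The polynomials of degree at most $k$ form a finite-dimensional space on which $\max_\sigma|p|$ is a norm. Hence there are unit vectors $f_{ki}$ with

$$\|p(A)^*f_{ki}-\overline{p(z_{ki})}f_{ki}\|\le2^{-k}\max_\sigma|p|\qquad(\deg p\le k).$$

Let $\xi=\sum_{k\ge1}\sum_{i=0}^k k^{-3}\xi_{ki}f_{ki}$, where the $\xi_{ki}$ are independent and uniform on $[-1,1]$. The series converges uniformly, and its law has compact support.

Fix $g$. Conditioning on all coefficients except $\xi_{ki}$ gives

$$\mathbb P\big(|\langle g+\xi,f_{ki}\rangle|\le k^{-6}\big)\le k^{-3}.$$

By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. For all large $k$ and $\deg p\le k$ we then have

$$\|p(A)(g+\xi)\|\ge\max_i|\langle p(A)(g+\xi),f_{ki}\rangle|\ge\Big(\frac{k^{-6}}{k+1}-2^{-k}\|g+\xi\|\Big)\max_\sigma|p| .$$

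Thus $g+\xi$ is regular. □

For a real symmetric operator the vectors $f_{ki}$ can be chosen real, so the lemma also holds in the real space. Since $x_0\mapsto g_0$ is an affine homeomorphism, $g_0$ is regular for a prevalent set of starting points.

## 4 Eigenvector Analysis for the General Case

The power method need not approach an eigenvector, and for a nonnormal operator we have no orthogonal eigenvector expansion to work with. We use instead the fact that $v$ is, up to sign, the antiholomorphic derivative of the Rayleigh quotient with respect to the steplength.

**Lemma 4.1** *For every vector $y$ there is a number $c(y)$ such that, as $\tau\to0$ in $\mathbb C$ and uniformly in $y$,*

$$a((I-\tau A)y)=a(y)-\tau c(y)-\bar\tau\,v(y)+O(|\tau|^2),$$

$$v((I-\tau A)y)=v(y)+O(|\tau|).$$

**Proof:** For $y=0$ take $c(y)=0$. Otherwise we may assume $\|y\|=1$. With $a=a(y)$,

$$a((I-\tau A)y)=\frac{a-\tau\langle A^2y,y\rangle-\bar\tau\|Ay\|^2+O(|\tau|^2)}{1-\tau a-\bar\tau\bar a+O(|\tau|^2)} .$$

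Since $v(y)=\|Ay\|^2-|a|^2$, the first claim follows with $c(y)=\langle A^2y,y\rangle-a^2$. The second holds because $v$ is Lipschitz near the unit sphere. □

By Lemma 4.1, if $v_k$ is large then $a_k$ is correlated with each recent phase $\zeta_j$. But a bounded variable cannot be strongly correlated with many independent ones. Small random perturbations are used in a similar way to force concentration in statistical mechanics.

**Lemma 4.2** *In Algorithm 2.2, $\mathbb E\,v_k\le Ck^{-1/12}$ for all $k\ge1$.*

**Proof:** Since $v_k\le\|A\|^2$, we may assume that $k$ is large. Put

$$M=\lfloor k^{4/9}\rfloor,\qquad t=k-M,\qquad D_k=D\cap[t,k).$$

The number $L$ of elements of $D_k$ satisfies $L\ge k^{1/3}/C$. Let $\Omega$ be the event that $\nu_j\le t$ for all $t\le j<k$. Its complement has probability at most $M^2/t\le Ck^{-1/9}$.

Condition on $\mathcal F_t$ and on values of $\nu_t,\dots,\nu_{k-1}$ for which $\Omega$ occurs, and write $\mathbb E'$ for the conditional expectation. All $\alpha_j$ with $j\in[t,k)\setminus D$ are now fixed. By (2.2) there is a fixed vector $y$ such that

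$$g_k=\prod_{j\in D_k}(I-\tau_j\zeta_jA)\,y,\qquad \tau_j=\frac{j^{-1/12}}{|\theta_0|}.$$

For $j\in D_k$ write $g_k=(I-\tau_j\zeta_jA)y_j$, where $y_j$ is independent of $\zeta_j$. We have $\mathbb E'\zeta_j=\mathbb E'\zeta_j^2=0$ and $|\zeta_j|=1$. Lemma 4.1 therefore gives

$$\mathbb E'[\zeta_ja_k]=-\tau_j\,\mathbb E'v(y_j)+O(\tau_j^2)=-\tau_j\,\mathbb E'v_k+O(\tau_j^2).$$

Sum over $j\in D_k$. Since $a_k$ is bounded and $\mathbb E'|\sum_j\zeta_j|\le\sqrt L$, we obtain

$$Lk^{-1/12}\,\mathbb E'v_k\le C\sqrt L+CLk^{-1/6}.$$

Hence $\mathbb E'v_k\le Ck^{-1/12}$. The complement of $\Omega$ adds at most $Ck^{-1/9}$ to $\mathbb E\,v_k$. □

## 5 Eigenvector Analysis for the SPD Case

We now show that, in the SPD case, the random retards produce approximate eigenvectors without help. Dividing $A$, $b$ and $\theta_0$ by a common constant does not change the iterates. So in this section we assume that $\sigma$ and $\theta_0$, and hence all the $\theta_i$, lie in $[0,1]$. For $c\in[0,1]$ put

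$$G_c(g)=(a(g)-c)^2+v(g).$$

By (2.1), $0\le G_c\le1$. Also, $G_c$ is $2$-Lipschitz in $c$.

**Lemma 5.1** *Let $g$ be a fixed vector and let $c\in[0,1]$. Let $\alpha\in(0,1]$ be random, and put $g'=(I-A/\alpha)g$. Then*

$$4\,v(g)\operatorname{Var}\alpha\le\mathbb E\big[G_c(g')-G_c(g)-2(\alpha-c)(a(g')-a(g))\big].$$

**Proof:** We may assume $g\ne0$. The expression in brackets equals $G_\alpha(g')-G_\alpha(g)$. Let $m_j=\langle(A-\alpha)^jg,g\rangle/\|g\|^2$. If $m_2>0$, then since $m_2\le1$ and $m_4\ge m_2^2$,

$$G_\alpha(g')-G_\alpha(g)=\frac{m_4}{m_2}-m_2\ge m_4-m_2^2 .$$

If $m_2=0$, then $G_\alpha(g)=m_4=0$ and the same lower bound holds.

Now $m_4-m_2^2$ is the variance of $\lambda^2-2\alpha\lambda$ under the normalized spectral measure of $g$. It is a nonnegative polynomial in $\alpha$ of degree at most two, in which $\alpha^2$ has coefficient $4v(g)$. Its expectation is its value at $\mathbb E\alpha$ plus $4v(g)\operatorname{Var}\alpha$. □

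The variance of $\alpha_k$ may be as small as a multiple of $1/k$. The next proof therefore measures every error term against the spread of the stored scalars.

**Lemma 5.2** *In Algorithm 2.1, if $\theta_0\ne a(g_0)$, then $\sum_k\mathbb E\,v_k/(k+1)<\infty$.*

**Proof:** Let $\bar\theta_k$ be the mean of $\theta_0,\dots,\theta_k$, and let $V_k=\sum_{i\le k}(\theta_i-\bar\theta_k)^2$. Then

$$V_{k+1}=V_k+\frac{k+1}{k+2}(\theta_{k+1}-\bar\theta_k)^2,\qquad 0<V_1\le V_k\le k+1\quad(k\ge1). \tag{5.1}$$

We consider only large $k$ and put

$$M=\lfloor k^{1/8}\rfloor,\qquad t=k+1-M,\qquad c_k=\bar\theta_t,\qquad W_k=V_t .$$

When $k$ increases by one, $t$ increases by zero or one. Given $\mathcal F_k$, the scalar $\alpha_k$ has mean $\bar\theta_k$ and variance $V_k/(k+1)\ge W_k/(k+1)$. Applying Lemma 5.1 with $c=c_k$ and dividing by $W_k$, we get

$$\frac{4\,\mathbb E\,v_k}{k+1}\le\mathbb E X_k+2\,\mathbb E Y_k-2\,\mathbb E Z_k, \tag{5.2}$$

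where, with $y_k=a_{k+1}-c_k=\theta_{k+2}-c_k$,

$$X_k=\frac{G_{c_k}(g_{k+1})-G_{c_k}(g_k)}{W_k},\qquad Y_k=\frac{(\bar\theta_k-c_k)(a_k-c_k)}{W_k},\qquad Z_k=\frac{(\alpha_k-c_k)\,y_k}{W_k}.$$

It suffices to bound the partial sums of the right-hand side of (5.2) from above.

*Step 1: the most recent scalars.* We claim that, for every outcome of the draws,

$$e_k=\frac1{kW_k}\sum_{i=t+1}^{k+2}|\theta_i-c_k|\qquad\text{satisfies}\qquad\sum_ke_k\le C. \tag{5.3}$$

Let $Q=\sum_{i=t+1}^{k+2}(\theta_i-c_k)^2$, a sum of $M+1$ terms, and let $r_k=1-V_t/V_{k+2}$. We have

$$V_{k+2}=V_t+Q-\frac1{k+3}\Big(\sum_{i=t+1}^{k+2}(\theta_i-c_k)\Big)^2 .$$

It follows that $V_t+Q/2\le V_{k+2}\le V_t+M+1\le CMW_k$. Hence $Q\le2r_kV_{k+2}\le CMr_kW_k$, and the Cauchy–Schwarz inequality gives $e_k\le CM\sqrt{r_k}/k$.

Next, $r_k\le\log(V_{k+2}/V_t)$. When we sum over $K\le k<2K$, each increment of $\log V$ is counted at most $CK^{1/8}$ times. So by (5.1),

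$$\sum_{K\le k<2K}r_k\le CK^{1/8}\log K .$$

By Cauchy–Schwarz again, $\sum_{K\le k<2K}e_k\le CK^{-5/16}\sqrt{\log K}$. Summing over powers of two proves (5.3).

*Step 2: the terms $X_k$ and $Y_k$.* We have $|\bar\theta_k-c_k|\le W_ke_k$, so $|Y_k|\le e_k$. Similarly $|c_{k+1}-c_k|\le CW_ke_k$, so

$$X_k\le\frac{G_{c_{k+1}}(g_{k+1})-G_{c_k}(g_k)}{W_k}+Ce_k .$$

The weights $1/W_k$ are nonincreasing and $0\le G_c\le1$. Summation by parts bounds the partial sums of the first term by $1/V_1$.

*Step 3: the term $Z_k$ when a recent scalar is drawn.* Let $\Omega$ be the event that $\nu_j\le t$ for all $t\le j\le k$. We use $|y_k|\le1$ and the independence of $\nu_k$ from $\mathcal F_k$. The event $\{\nu_k>t\}$ contributes at most $\mathbb E\,e_k$ to $\mathbb E|Z_k|$.

On the rest of the complement of $\Omega$, we have $\nu_k\le t$, while $\nu_j>t$ for some $t\le j<k$. The latter event belongs to $\mathcal F_k$ and has probability at most $M^2/t$. Also

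$$\mathbb E\big[|\alpha_k-c_k|\,1_{\{\nu_k\le t\}}\mid\mathcal F_k\big]\le\sqrt{W_k/(t+1)} .$$

So this part contributes at most $CM^2k^{-3/2}\le Ck^{-5/4}$. Both contributions are summable.

*Step 4: the term $Z_k$ on $\Omega$.* Given $\mathcal F_t$ and $\Omega$, the $M$ variables $u_j=\alpha_j-c_k$, $t\le j\le k$, are independent and identically distributed. They have mean zero and variance $W_k/(t+1)$, and $|u_j|\le\sqrt{W_k}$. By (2.2), $y_k$ is a symmetric function of them. With $S=\sum_ju_j$ it follows that

$$\mathbb E[Z_k1_\Omega]=\mathbb E[T_k1_\Omega],\qquad T_k=\frac{S\,y_k}{MW_k}.$$

We bound $|T_k|$ in two cases.

Suppose first that $V_{k+2}\le2V_t$. We use

$$|T_k|\le\frac1{\sqrt M}\Big(\frac{S^2}{MW_k}+\frac{y_k^2}{W_k}\Big).$$

Here $\mathbb E[1_\Omega S^2/(MW_k)]\le1/(t+1)$. By (5.1),

$$y_k^2\le2(\theta_{k+2}-\bar\theta_{k+1})^2+2(\bar\theta_{k+1}-c_k)^2\le4(V_{k+2}-V_{k+1})+2M^2/k^2 .$$

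Since $W_k\ge V_{k+2}/2$, we get $y_k^2/W_k\le8\log(V_{k+2}/V_{k+1})+CM^2/k^2$. The indices $K\le k<2K$ therefore contribute at most $CK^{-1/16}\log K$ in this case. This is summable over powers of two.

Suppose next that $V_{k+2}>2V_t$. Let $w_j=|u_j|/\sqrt{W_k}\in[0,1]$ and $N=\sum_jw_j$. Then

$$|T_k|\le\frac{N}{M\sqrt{W_k}}\le\frac8M\big(V_t^{-1/2}-V_{k+2}^{-1/2}\big)+\frac CM(N-2)_+ .$$

In the sum over $k$ of the first term, each decrement of $V^{-1/2}$ receives a bounded total weight. That sum is thus at most $CV_1^{-1/2}$. For the second term we use

$$(N-2)_+\le\sum_{i<j<l}w_iw_jw_l .$$

This inequality holds at the vertices of $[0,1]^M$. It extends to the whole cube because the left side is convex and the right side is affine in each variable. The conditional mean of each $w_j$ is at most $(t+1)^{-1/2}$, so

$$\frac1M\,\mathbb E[(N-2)_+1_\Omega]\le M^2(t+1)^{-3/2}\le Ck^{-5/4}.$$

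Thus $\sum_k|\mathbb E Z_k|<\infty$, and the lemma follows from (5.2). □

The hypothesis $\theta_0\ne a(g_0)$ cannot simply be dropped. If the spectral measure of $g_0$ is symmetric about $\theta_0$, then every $\theta_k$ equals $\theta_0$.

## 6 The R-rate of Convergence

From now on we are in one of two settings:

**(G)** $A$ is any bounded invertible operator, and we run Algorithm 2.2.

**(S)** $A$ is SPD, $\theta_0\ne a(g_0)$, and we run Algorithm 2.1.

We first show that the exceptional steps are negligible.

**Lemma 6.1** *There is a bounded continuous function $\varphi$ on $\mathbb C$, equal to $\log|z|$ on $\sigma$, such that almost surely:*

1. *For every $\varepsilon>0$, the indices $k$ with $v_k>\varepsilon^2$ or $\theta_{k+1}\ne a_k$ have density zero.*
2. *$\sum_{k<K}\big|\log|\alpha_k|-\varphi(\alpha_k)\big|=o(K)$.*

**Proof:** By Lemma 4.2 or Lemma 5.2, $\sum_kv_k/(k+1)<\infty$ almost surely. Kronecker's lemma gives $\sum_{k<K}v_k=o(K)$.

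Choose $c>0$ with $c\le|\theta_0|$ and $2c^2\le\|A^{-1}\|^{-2}$. By (2.1) with $\alpha=0$,

$$|a_k|<c\quad\text{implies}\quad v_k>c^2. \tag{6.1}$$

For large $k$, line 4 of Algorithm 2.2 applies only when $|a_k|<c$. This proves claim 1.

Let $\varphi$ be bounded, continuous, and equal to $\log|z|$ on the annulus $c\le|z|\le\max(\|A\|,|\theta_0|)$. This annulus contains $\sigma$. In setting (S) it contains every $\alpha_k$, and claim 2 is trivial.

In setting (G), lines 2 and 4 show that the $k$th term in claim 2 is at most $C\log(k+2)$. It vanishes unless $k\in D$ or $|\alpha_k|<c$. The indices in $D$ contribute $O(K^{8/9}\log K)$. By (6.1) and Lemma 4.2,

$$\mathbb P(|\alpha_k|<c)\le\frac1{k+1}\sum_{i<k}\frac{\mathbb E\,v_i}{c^2}\le C(k+1)^{-1/12}.$$

Hence $\sum_k\frac{\log(k+2)}{k+1}1_{\{|\alpha_k|<c\}}<\infty$ almost surely, and Kronecker's lemma completes the proof. □

We shall use the strong law for martingales: if $\eta_k$ are uniformly bounded martingale differences, then $\sum_{k<K}\eta_k=o(K)$ almost surely. Summation by parts then gives $\sum_{k<K}(k+1)\eta_k=o(K^2)$.

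For a run that does not terminate, define

$$h_K=\log\Big\|\prod_{k<K}(A-\alpha_k)\,g_0\Big\|,\qquad d_K=\frac2{K(K+1)}\sum_{k<K}(k+1)(h_{k+1}-h_k).$$

Let $\beta_K=\frac1{K+1}\sum_{i\le K}\delta_{\theta_i}$ be the distribution of the stored scalars.

The next lemma is the reason for drawing $\nu_k$ uniformly. When $g_k$ is nearly an eigenvector, $h_{k+1}-h_k$ is roughly the logarithm of the distance from $\theta_{k+1}$ to a random earlier $\theta_i$. With the weights $k+1$, every pair of stored scalars is counted once on average, and the sum becomes an energy. The same count underlies the classical theory of Leja points; see [20].

**Lemma 6.2** *The following holds almost surely on the event that the run does not terminate. If $\beta_K\to\beta$ weakly along a subsequence, then $\beta$ is supported on $\sigma$, and along that subsequence*

$$\limsup d_K\le J(\beta).$$

**Proof:** The resolvent of $A$ is bounded outside any neighborhood of $\sigma$. Hence $v_k$ is bounded away from zero whenever $a_k$ lies outside that neighborhood. By Lemma 6.1, $\beta$ is supported on $\sigma$.

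Fix $\varepsilon\in\{1,\frac12,\frac13,\dots\}$. Let $\ell_\varepsilon(z)=\frac12\log(|z|^2+\varepsilon^2)$, and define $J_\varepsilon$ like $J$, with $\ell_\varepsilon(z-w)$ in place of $\log|z-w|$. By (2.1),

$$h_{k+1}-h_k=\tfrac12\log\big(|a_k-\alpha_k|^2+v_k\big).$$

If $v_k\le\varepsilon^2$, $\theta_{k+1}=a_k$ and $\alpha_k=\theta_{\nu_k}$, this is at most $\ell_\varepsilon(\theta_{k+1}-\theta_{\nu_k})$. The remaining indices have density zero. For those outside $D$, the excess over this bound is at most a constant depending on $\varepsilon$. For those in $D$ it is $O(\log(k+2))$. Therefore

$$\sum_{k<K}(k+1)(h_{k+1}-h_k)\le\sum_{k<K}(k+1)\,\ell_\varepsilon(\theta_{k+1}-\theta_{\nu_k})+o(K^2).$$

The $\theta_i$ are bounded and $\theta_{k+1}$ is $\mathcal F_k$-measurable. So the variable $\ell_\varepsilon(\theta_{k+1}-\theta_{\nu_k})$ is bounded and has conditional mean $\frac1{k+1}\sum_{i\le k}\ell_\varepsilon(\theta_{k+1}-\theta_i)$. By the strong law, the right-hand side above is almost surely

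$$\sum_{0\le i<j\le K}\ell_\varepsilon(\theta_j-\theta_i)+o(K^2)=\frac{K(K+1)}2J_\varepsilon(\beta_K)+o(K^2).$$

Thus $d_K\le J_\varepsilon(\beta_K)+o(1)$. Along the subsequence, $\limsup d_K\le J_\varepsilon(\beta)$. Finally, $J_\varepsilon(\beta)$ decreases to $J(\beta)$ as $\varepsilon\to0$. □

We can now establish the main result.

**Theorem 6.1** *Assume (G) or (S), and let $x_*=A^{-1}b$.*

1. *If $\operatorname{cap}\sigma=0$, then for every starting point, almost surely,*
$$\lim_{k\to\infty}\|x_k-x_*\|^{1/k}=0 .$$

2. *If $\operatorname{cap}\sigma>0$ and $g_0$ is regular, which holds for a prevalent set of starting points, then almost surely*
$$\lim_{k\to\infty}\|x_k-x_*\|^{1/k}=\lim_{k\to\infty}R_k^{1/k}=\rho ,$$
*and the empirical distribution of $\alpha_0,\dots,\alpha_{K-1}$ converges weakly to the equilibrium measure $\omega$ of the spectrum.*

**Proof:** Since $A$ and $A^{-1}$ are bounded, we may replace $\|x_k-x_*\|$ by $\|g_k\|$. Finite termination gives claim 1 at once, and in claim 2 it is excluded by regularity. So we consider only runs that do not terminate.

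Let $\gamma=\log\operatorname{cap}\sigma\in[-\infty,\infty)$. The measures $\beta_K$ are supported in a fixed disk, so every subsequence has a weakly convergent subsequence. Lemma 6.2 and the definition of capacity give

$$\limsup_{K\to\infty}d_K\le\gamma. \tag{6.2}$$

Let $\bar h_K$ be the mean of $h_0,\dots,h_K$. Summation by parts gives

$$\sum_{k<K}(k+1)(h_{k+1}-h_k)=K(h_K-\bar h_{K-1}).$$

Hence $h_K-\bar h_{K-1}=(K+1)d_K/2$ and $\bar h_K-\bar h_{K-1}=d_K/2$. It follows that

$$h_K=h_0+\frac12\sum_{j=1}^{K-1}d_j+\frac{K+1}2\,d_K . \tag{6.3}$$

By (6.2) and (6.3), $\limsup h_K/K\le\gamma$. Also, by (2.2) and Lemma 6.1,

$$\frac1K\log\|g_K\|=\frac{h_K}K-\frac1K\sum_{k<K}\varphi(\alpha_k)+o(1). \tag{6.4}$$

If $\gamma=-\infty$, claim 1 follows because $\varphi$ is bounded.

Now let $\gamma$ be finite and $g_0$ regular. By (3.2), $\liminf h_K/K\ge\gamma$, and so $h_K/K\to\gamma$. We solve (6.3) for $d_K$ and apply (6.2) to the sum. This gives

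$$\liminf_{K\to\infty}d_K\ge2\gamma-\gamma=\gamma .$$

By Lemma 6.2, every weak limit point $\beta$ of $\{\beta_K\}$ is a probability measure on $\sigma$ with $J(\beta)\ge\gamma$. The equilibrium measure is the only such measure, so $\beta_K\to\omega$.

For a continuous function $\psi$, the variables $\psi(\theta_{\nu_k})-\int\psi\,d\beta_k$ are bounded martingale differences. We apply the strong law to a countable dense family of continuous functions on the disk. It follows that the empirical distribution of the $\theta_{\nu_k}$ tends to $\omega$. The same holds for the $\alpha_k$, because $D$ has density zero.

By (6.4) and (3.1),

$$\frac1K\log\|g_K\|\to\gamma-\int\log|z|\,d\omega=\log\rho .$$

Finally, $R_K\le\|g_K\|$, while regularity and (3.3) give $\liminf R_K^{1/K}\ge\rho$. □

In claim 2 the convergence is R-linear exactly when the spectrum does not separate $0$ from infinity. Otherwise $\rho=1$, and no Krylov method converges R-linearly from a regular $g_0$.

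## 7 Clustered Spectra and PDE Applications

Whenever Algorithm 2.1 is used below, we assume $\theta_0\neq a(g_0)$.

**Example 7.1** The spectrum of a matrix is finite. Hence Algorithm 2.2 converges R-superlinearly, almost surely, on every nonsingular linear system and from every starting point. The matrix may be defective, and its eigenvalues may surround the origin. The same conclusion holds for Algorithm 2.1 on every strictly convex quadratic function on $\mathbb R^n$. No parameter depends on $n$.

**Example 7.2** Raydan [19, Chapter 6] compares eigenvalues spread evenly over $[1,500]$ with eigenvalues spread evenly over $[1,2]\cup[499,500]$. As the dimension grows, his problems tend to multiplication operators with these spectra. The limiting spectral densities of his initial gradients are bounded away from zero, so claim 2 applies.

On the interval, the R-factor of Algorithm 2.1 is $(\sqrt{500}-1)/(\sqrt{500}+1)\approx0.914$. The union of the two clusters is the preimage of $[500,998]$ under $z\mapsto z(501-z)$. This quadratic fixes $0$, so the factor of the union is the square root of the factor of that interval:

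$$\rho=\Big(\frac{\sqrt{998/500}-1}{\sqrt{998/500}+1}\Big)^{1/2}\approx0.414 .$$

In both cases $(\kappa-1)/(\kappa+1)\approx0.996$. Thus the method gains from the clustering exactly what CG gains.

**Example 7.3** Consider the five-point operator with diagonal $4+s$, $s>0$, as in [19, Chapter 7], but on the infinite grid. Let $b$ be a point source and $x_0=0$. The spectrum is $[s,8+s]$. The spectral density of $g_0$ is a translate of the convolution of two equal arcsine densities, and it is bounded away from zero.

Hence the scalars $\alpha_k$ of Algorithm 2.1 follow the arcsine distribution in the limit, and the R-factor is that of CG. On a finite grid the iterates are the same until their support reaches the boundary.

**Example 7.4** Consider $-\Delta u+w\cdot\nabla u+su=f$ on a bounded domain, with zero boundary values and bounded coefficients $w$ and $s$. Preconditioning by $-\Delta$ gives an operator on $H_0^1$ that is the identity plus a compact operator, so its spectrum is countable. If the homogeneous problem has only the zero solution, Algorithm 2.2 almost surely converges R-superlinearly. If $w=0$ and $s\ge0$, so does Algorithm 2.1.

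**Example 7.5** Let $U$ be the forward shift on $\ell^2(\mathbb N)$, let $q(z)=(1-\frac34z)^3$, and let $A=q(U)$. This operator is not normal. Its spectrum is the image of the closed unit disk under $q$. The arguments of its points range up to $\pm3\arcsin\frac34$, which is about $\pm146^\circ$.

So the origin is interior to the convex hull of $\sigma$, and no constant steplength gives an iteration operator of spectral radius less than one. However, $\sigma$ misses the negative real axis, so $\rho<1$.

If $g_0$ is the first coordinate vector, then $\|p(A)g_0\|$ is the Euclidean norm of the coefficients of $p\circ q$. For $\deg p\le k$ this is at least $(3k+1)^{-1/2}\max_\sigma|p|$. Hence $g_0$ is regular, and Algorithm 2.2 converges with the R-factor of unrestarted GMRES.

## 8 Concluding Remarks

We have shown that Barzilai and Borwein steplengths, reused at random, carry enough information to reach the optimal Krylov R-factor. The proof has two ingredients. Random commuting steps turn most residuals into approximate eigenvectors. Uniform sampling from the past then identifies the decay of the residual with the logarithmic energy of the stored scalars.

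The theorem does not cover the original method, and the first ingredient is false for it. If $\alpha_{k+1}=a_k$, then for $k\ge1$,

$$\|(A-\alpha_k)(A-a_k)g_k\|\le2\|A\|\sqrt{v_k}\,\|g_k\|,$$

so $h_{k+2}-h_k\le\log(2\|A\|\sqrt{v_k})$. When $\operatorname{cap}\sigma>0$ and $g_0$ is regular, summing and using (3.2) shows that the geometric means of the $v_k$ have lower limit at least $(\operatorname{cap}\sigma)^4/(4\|A\|^2)$. With a delay of one step, the gradient therefore stays away from the eigenvectors on a positive fraction of the iterations.

Our results are asymptotic. They give no bound on the number of iterations before the limiting rate appears, nor on the growth of the residual in the meantime. The algorithms store one scalar per iteration, and we have not studied rounding errors.

Several questions remain. One is whether the short steps of Algorithm 2.2 can be omitted when three noncollinear initial scalars are supplied. Another is to find iteration bounds for large matrices in terms of their pseudospectra. A third is whether Algorithm 2.1 remains locally R-superlinear for smooth nonquadratic functions, and whether it can be combined with the nonmonotone globalization of [18].
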